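# ON THE SECOND-ORDER FUZZY SUM RULE AND MULTIVALUED ELLIPTIC OPERATORS IN DIMENSION AT LEAST FIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that in dimension $n\ge5$ the residual in the second-order fuzzy sum rule for a function $U$ and its negative cannot be removed, even when $U$ is locally $C^{1,\alpha}$ for every $\alpha<1$. There is a real-analytic operator $F$, strictly but not uniformly elliptic, for which one such function is a viscosity solution of $F(D^2U)=f$ on $\mathbb R^n$ for every continuous $f$ with $|f|\le1$. This solution is nowhere twice differentiable, and both unique continuation and strong comparison fail for $F$. If $F$ may depend on the point, dimension three suffices. For $n\ge15$, on a cylinder, $F$ can be a function of the eigenvalues alone.

**Key words.** Fuzzy calculus, second-order subdifferential, viscosity solution, fully nonlinear elliptic equation, partial regularity.

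**AMS subject classifications.** 49J52, 35D40, 35J60, 35B65

## 1. Introduction

Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices with its usual order. A continuous function $F:\mathcal S^n\to\mathbb R$ is *elliptic* if it is nondecreasing. It is *strictly elliptic* if it is $C^1$ and its gradient is everywhere positive definite. For an open set $\Omega\subset\mathbb R^n$ and a continuous function $f$, we study continuous viscosity solutions of

$$(\mathfrak E)\qquad F(D^2u)=f\quad\text{in }\Omega .$$

The operator $F$ is *single-valued* if a solution $u$ determines $f$, and *multivalued* otherwise.

Single-valuedness is a question of subdifferential calculus. The multiplier rules of Borwein, Treiman and Zhu [2] and of Ngai and Théra [9] treat a continuous equality constraint $u=0$ through the subdifferentials of both $u$ and $-u$. They are fuzzy: subgradients are taken at different points, and their sum vanishes only up to a small residual. A viscosity solution is defined through the same two objects. The fuzzy sum rule for $u+(-u)=0$ proves that uniformly continuous operators are single-valued. For other operators the residual is an obstruction.

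The first-order question, for $H(Du)=f$, is recorded in [3, Remark 2.5]. Tran and Yu [11] recently found a multivalued Hamiltonian in dimension four, and a non-autonomous one in dimension two. A function solving $H(Du)=1$ and $H(Du)=2$ is nowhere differentiable, so the first-order phenomenon disappears for Lipschitz functions. At second order, Yu [14] proved single-valuedness for classes of Aronsson operators. Solutions of uniformly elliptic equations are twice differentiable almost everywhere [12]. When moreover $F$ is smooth and $f$ is constant, they are smooth on an open set of full measure ([10], [1]). Nonclassical solutions of uniformly elliptic equations exist in dimension five [7].

We prove that neither strict ellipticity nor any modulus of continuity of $Du$ short of the Lipschitz one ensures single-valuedness. For $n\ge5$ we construct a real-analytic strictly elliptic $F$ and a $C^1$ function $U$ on $\mathbb R^n$ that solves $(\mathfrak E)$ for all continuous $f$ with $|f|\le1$. Up to a cubic polynomial, $U$ is periodic, and its gradient has any prescribed modulus $\omega$ with $\omega(r)/r\to\infty$ as $r\to0$. The function $U$ has no point of twice differentiability, so partial regularity fails completely. It also agrees on an open set with a different solution lying above it. This contrasts with the strong comparison principle of [6], where one of the two functions is $C^{1,1}$. Our operators are built for the purpose and are not uniformly elliptic. We do not decide whether $F(D^2u)$ can be multivalued when $n<5$.

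Section 2 reduces the problem, as in [11], to the separation of two closed sets. Section 3 contains the main construction, which takes place in $\mathbb R^3$. Section 4 derives the result just described, together with a non-autonomous example in dimension three. Section 5 treats operators depending only on the eigenvalues, for $n\ge15$ and on a cylinder.

## 2. Fuzzy calculus for second-order subdifferentials

For $X\in\mathcal S^n$ write $X[h]:=\langle Xh,h\rangle$. Let $\lambda^+(X)$ be the largest eigenvalue of $X$, and put

$$\lambda^-(X):=\lambda^+(-X),\qquad |X|:=\max\{\lambda^+(X),\lambda^-(X)\},\qquad \iota(X):=\min\{\lambda^+(X),\lambda^-(X)\}.$$

These functions are $1$-Lipschitz for the norm $|\cdot|$. The matrix $X$ is *indefinite* when $\iota(X)>0$.

For a continuous function $u$, let $\mathcal H^-u(x)$ be the set of $X\in\mathcal S^n$ such that, for some $p\in\mathbb R^n$,

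$$u(x+h)\ge u(x)+\langle p,h\rangle+\tfrac12X[h]+o(|h|^2)\quad\text{as }h\to0 .$$

Set $\mathcal H^+u(x):=-\mathcal H^-(-u)(x)$. The function $u$ is a *viscosity solution* of $(\mathfrak E)$ if, for every $x\in\Omega$,

$$F\ge f(x)\ \text{ on }\mathcal H^+u(x),\qquad F\le f(x)\ \text{ on }\mathcal H^-u(x). \tag{2.1}$$

We say that $u$ is twice differentiable at $x$ if it has a second-order Taylor expansion there. Its Hessian then lies in both sets.

The second-order fuzzy sum rule for $u$ and $-u$ reads as follows.

**Proposition 2.1.** (Crandall–Ishii–Lions [3]; see also Ioffe–Penot [5]) *Let $u$ be continuous near $\bar x$ and let $\epsilon>0$. There are points $x,y$ within $\epsilon$ of $\bar x$ and matrices $X\in\mathcal H^+u(x)$, $Y\in\mathcal H^-u(y)$ such that $X\le Y+\epsilon I$.*

This is [3, Theorem 3.2], applied for large $k$ at a maximum point near $(\bar x,\bar x)$ of $u(x)-\frac\epsilon4|x-\bar x|^2-u(y)-k|x-y|^2$.

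If $u$ solves $(\mathfrak E)$ with two right-hand sides $f$ and $g$, we get $f(x)\le F(Y+\epsilon I)$ and $F(Y)\le g(y)$. For uniformly continuous elliptic $F$ this gives $f\le g$, and then $f=g$ by symmetry. The next lemma shows that a multivalued operator exists whenever the residual cannot be removed even by passing to limits.

**Lemma 2.2.** *Let $A,B\subset\mathcal S^n$ be nonempty disjoint closed sets with $A+P\subset A$ and $B-P\subset B$ for all $P\ge0$. Then there is a bounded, real-analytic, strictly elliptic $F$ with $F>1$ on $A$ and $F<-1$ on $B$. If $A$ and $B$ are invariant under orthogonal conjugation, $F$ can be chosen invariant too.*

*Proof.* The distance $d_A$ is nonincreasing and $d_B$ is nondecreasing. So $F_0:=(d_B-d_A)/(d_A+d_B)$ is continuous and nondecreasing. It equals $1$ on $A$ and $-1$ on $B$.

The function $\Theta(X):=\operatorname{tr}\arctan X$ satisfies $|\Theta|<2n$ and $D\Theta(X)=(I+X^2)^{-1}$. Put $F_1:=4F_0+\Theta/(2n)$, so that $F_1>3$ on $A$ and $F_1<-3$ on $B$. For a mollifier $\rho$ supported in the unit ball,

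$$D(F_1*\rho)(X)\ge\gamma(X)I,\qquad \gamma(X):=\frac1{2n\,(1+(|X|+1)^2)} .$$

Take a locally finite smooth partition of unity $(\varphi_j)_{j\ge1}$ with compact supports. Choose mollifiers $\rho_j$ such that

$$|F_1*\rho_j-F_1|\,(1+|D\varphi_j|)<2^{-j}\gamma\quad\text{on }\operatorname{supp}\varphi_j .$$

Then $F_2:=\sum_j\varphi_j\,(F_1*\rho_j)$ is smooth, $|F_2-F_1|<1$, and

$$DF_2=\sum_j\varphi_j\,D(F_1*\rho_j)+\sum_j(F_1*\rho_j-F_1)\,D\varphi_j$$

is positive definite.

By Whitney's theorem [13], a $C^1$ function on a Euclidean space can be approximated, together with its gradient, by a real-analytic function, within any positive continuous error bound. This gives an analytic $F$ with $|F-F_2|<1$ and $DF$ positive definite. In the invariant case, average $F$ over the orthogonal group. □

## 3. A function with separated second-order subdifferentials

In this section *periodic* means $\mathbb Z^3$-periodic, and $\pi(x):=(x_1,x_2)$ for $x\in\mathbb R^3$. From now on we fix a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that

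$$\omega(r)/r\to\infty\quad\text{as }r\to0 . \tag{3.1}$$

The choice $\omega(r)=r(1+|\log r|)$ gives $C^{1,\alpha}$ regularity for every $\alpha<1$.

**Theorem 3.1.** *There exist a periodic $u\in C^1(\mathbb R^3)$ and periodic lower semicontinuous functions $V^\pm:\mathbb R^3\to\mathbb R\cup\{+\infty\}$ such that:*

*(i) $|Du(x)-Du(x')|\le\omega(|x-x'|)$ for $x\ne x'$;*

*(ii) $\lambda^\pm(X)\ge V^\pm(x)$ for all $x$ and all $X\in\mathcal H^\pm u(x)$;*

*(iii) $\max\{V^+(x),V^-(x')\}=+\infty$ whenever $\pi(x)=\pi(x')$.*

We add oscillations of increasing frequency, in the manner of Nash [8]. Each one should make the Hessian large everywhere while scarcely decreasing $\lambda^+$ and $\lambda^-$. A periodic electrostatic potential does this away from its charges. At each charge we draw the extremum out into a long thin needle, along which the function is almost affine. The classical logarithmic cut-off around a line lets us do so without losing indefiniteness around the needle.

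For $v\ne0$, put

$$\mathcal Z(v):=\{Z\in\mathcal S^3:\operatorname{tr}Z=0,\ Zv=0\}.$$

Note that $\iota(Z)=|Z|$ on $\mathcal Z(v)$.

**Lemma 3.2.** *Let $\mathcal V$ be a nonempty finite set of primitive vectors of $\mathbb Z^3$. There exist disjoint periodic sets $\Lambda^+,\Lambda^-$, finite modulo $\mathbb Z^3$, and a continuous periodic function $W$ with the following properties. Outside $\Lambda:=\Lambda^+\cup\Lambda^-$, the function $W$ is smooth and $D^2W$ is indefinite. For $m\in\Lambda^\pm$ and $v\in\mathcal V$:*

*(i) the open segment $(m,m+v)$ misses $\Lambda$, and $\pi(m+\mathbb Rv)$ misses $\pi(\Lambda^\mp)$;*

*(ii) $W(x)=W(m)\mp|x-m|^{1/2}$ near $m$, and $\pm(W(m)-W)>0$ on $(m,m+v)$;*

*(iii) $D^2W(x)+Z$ is indefinite for all $x\in(m,m+v)$ and $Z\in\mathcal Z(v)$.*

*Proof.* Let $G$ be the Green function of the torus. It is periodic, it is smooth with constant Laplacian outside $\mathbb Z^3$, and we normalize it so that $G(x)-1/|x|$ is smooth near $0$. Let $Q\subset\mathbb R^3$ be a countable dense set such that $1$ and all the coordinates of its points are linearly independent over $\mathbb Q$.

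Fix $x$. The matrices $D^2G(x-m)-D^2G(x-m')$, for $m,m'\in Q\setminus(x+\mathbb Z^3)$, span the five-dimensional space $\mathcal S_0$ of traceless matrices. Indeed, if $T\in\mathcal S_0$ is orthogonal to all of them, then $\operatorname{tr}(T\,D^2G)$ is constant outside $\mathbb Z^3$. Near $0$ it equals $3T[y]/|y|^5+O(1)$, so $T=0$.

By compactness of the torus there are distinct $m_1,\dots,m_q\in Q$ with the following property. Put

$$\Lambda:=\bigcup_i(m_i+\mathbb Z^3),\qquad W_a:=\sum_ia_iG(\cdot-m_i)\quad\text{for }a\in\mathbb R^q,\ \sum_ia_i=0 .$$

Then $a\mapsto D^2W_a(x)$ maps onto $\mathcal S_0$ for each $x\notin\Lambda$.

Hence the pairs $(x,a)$ with $x\notin\Lambda$ and $D^2W_a(x)=0$ form a manifold of dimension $3+(q-1)-5$. The pairs with $x\in(m_i,m_i+v)\setminus\Lambda$ and $D^2W_a(x)v=0$ form a manifold of dimension $1+(q-1)-3$. Both dimensions are less than $q-1$. We can therefore choose $a$ outside the projections of all these manifolds, with every $a_i\ne0$.

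Let $\Lambda^\pm$ be the union of the classes $m_i+\mathbb Z^3$ with $\pm a_i>0$. Property (i) follows from the rational independence and from the primitivity of $v$.

Outside $\Lambda$, the matrix $D^2W_a$ is traceless and nonzero, hence indefinite. The same holds for $D^2W_a(x)+Z$ in the situation of (iii), since this matrix does not annihilate $v$.

It remains to cap the poles. Take $m\in\Lambda^+$ as origin; negative poles are treated symmetrically. Near $0$ we have $W_a=b/|x|+H$, with $b>0$ and $H$ smooth. Let $\chi$ be a smooth function equal to $0$ for $|x|\le\frac12$ and to $1$ for $|x|\ge\frac34$. On the ball $|x|\le\delta$, replace $H$ by $H(0)+\chi(x/\delta)(H-H(0))$. This function has gradient $O(1)$ and Hessian $O(1/\delta)$. So for small $\delta$ the modified potential shares with $b/|x|$ three properties on $0<|x|\le\delta$:

- it decreases strictly along rays;
- its Hessian is positive in the direction $x$;
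- its Hessian is negative definite on $x^\perp$.

Next replace $b/|x|$ by $\phi(|x|)$, where $\phi'<0<\phi''$, $\phi(t)=b/t$ for $t\ge\delta/4$, and $\phi(t)=\phi(0)-t^{1/2}$ near $0$. The three properties persist. Do this periodically and call the result $W$.

For small $\delta$ the balls are disjoint, and each segment $[m,m+v]$ meets only the balls at its ends. On the rest of the segment $W\le b/\delta+O(1)$, while $W(m)>4b/\delta+H(0)$. This gives (ii). In the two end balls, $D^2W+Z$ is positive in the direction $v$ and has negative trace on $v^\perp$. This gives (iii). □

**Lemma 3.3.** *Let $\mathcal V$, $\Lambda^\pm$ and $W$ be as in Lemma 3.2. There is $c>0$ such that, for every $\eta>0$, there is $C>0$ with the following property. For every family $(v_m)_{m\in\Lambda}$ in $\mathcal V$ there is $w\in C^\infty(\mathbb R^3)$, with $|w|,|Dw|,|D^2w|\le C$, such that the sets*

$$K^\pm:=\{x:\lambda^\pm(D^2w(x))<c\}$$

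*satisfy:*

*(a) $\pi(K^+)\cap\pi(K^-)=\emptyset$;*

*(b) for each $x\in K^\pm$ there are $m\in\Lambda^\pm$ and a unit vector $e$ with*

$$|x-m|\le C,\qquad \big|e-v_m/|v_m|\big|\le\eta,\qquad \pm D^2w(x)[e]\ge-4\eta .$$

*If the family is $N\mathbb Z^3$-periodic for an integer $N\ge1$, then so is $w$.*

*Proof.* Call $[m,m+v]$, with $v\in\mathcal V$, a *positive segment* if $m\in\Lambda^+$ and a *negative segment* if $m\in\Lambda^-$. Choose $s_0\in(0,\frac18)$ so small that two conditions hold:

- the formula in Lemma 3.2(ii) is valid for $|x-m|\le2s_0$;
- the projection of each pole is at distance more than $2s_0$ from the projections of all segments of the opposite sign.

By Lemma 3.2 and compactness there is $c\in(0,\frac1{100})$ such that $\iota(D^2W)\ge4c$ outside $\Lambda$, and

$$\iota\big(D^2W(m+sv/|v|)+Z\big)\ge4c\,(1+|Z|) \tag{3.2}$$

for $m\in\Lambda$, $v\in\mathcal V$, $s_0\le|s|\le|v|-s_0$ and $Z\in\mathcal Z(v)$. For large $Z$ we use here that $\iota(Z)=|Z|$.

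It suffices to treat small $\eta$, and we assume in particular $\eta\le\frac1{100}$. We shall attach a modification of $W$ to each pair $(m,v)\in\Lambda\times\mathcal V$, equivariantly under $\mathbb Z^3$. There are finitely many pairs modulo $\mathbb Z^3$, so all smallness conditions can be met at once. We describe the case $m\in\Lambda^+$; for negative poles apply the same construction to $-W$. Take $m$ as origin and set $h:=W(0)$ and $s_1:=|v|-s_0$.

*Step 1. The profile along the needle.* For the moment let $e:=v/|v|$, and put $g(s):=W(se)$. For small $\eta$, Lemma 3.2(ii) gives $h-\eta s^2>g(s)$ when $s_0\le|s|\le s_1$. Since $g(\pm|v|)=h$, there is $s_2\in(s_1,|v|)$ with $h-\eta s_2^2<g(\pm s_2)$.

Let $\Sigma$ be the set of $s\in[-|v|,|v|]$ such that $\pi(se)$ lies on the projection of a negative segment. By the choice of $s_0$, we have $\Sigma\subset\{2s_0<|s|<s_1\}$. By Lemma 3.2(i), each projected negative segment contributes at most one point, so $\Sigma$ is finite.

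There are a smooth function $P$ and an open set $I$, with $\Sigma\subset I\subset\{2s_0<|s|<s_1\}$, such that

$$P(s)=h-\eta s^2\ \text{ unless }2s_0<|s|<s_1,\qquad P''\ge-3\eta,\qquad P''\ge1\ \text{ on }I,$$

$$P>g\ \text{ for }s_0\le|s|\le s_1,\qquad P(\pm s_2)<g(\pm s_2). \tag{3.3}$$

To obtain $P$, add to $h-\eta s^2$ a term $\chi_\sigma q_\sigma$ for each $\sigma\in\Sigma$. Here $\chi_\sigma\ge0$ is a fixed cut-off equal to $1$ near $\sigma$. The function $q_\sigma$ satisfies $q_\sigma(\sigma)=q_\sigma'(\sigma)=0$, and $q_\sigma''$ is a bump with values in $[0,2]$, equal to $2$ near $\sigma$. If the bump has short support, then $q_\sigma$ and $q_\sigma'$ are as small as required.

By the definition of $\Sigma$, the projections of the sets

$$\{m+se:\ |s|\le s_2,\ s\notin I\} \tag{3.4}$$

for positive poles are at a positive distance from those for negative poles.

*Step 2. Making the needles disjoint.* Replace each $v/|v|$ by a unit vector $e=e(v)$ within distance $\eta$ of it. Choose these vectors so that no nonzero difference of two points of $\Lambda$ lies in the span of $e(v)$ and $e(v')$, for any $v,v'\in\mathcal V$. Almost every choice has this property. Lines $m+\mathbb Re(v)$ through distinct poles are then disjoint.

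From now on $g(s):=W(se)$ for the new $e$. If the change is small enough, (3.3) and the separation of the projections of the sets (3.4) persist. By (3.2) and the explicit form of $W$ near $\pm v$, we also have

$$\iota\big(D^2W(se)+Z\big)\ge3c\,(1+|Z|)\qquad\big(s_0\le|s|\le s_1,\ Z\in\mathcal Z(e)\big), \tag{3.5}$$

$$g''(s)>0,\qquad D^2W(se)[e']\le-2c\qquad\big(s_1\le|s|\le s_2,\ e'\perp e,\ |e'|=1\big). \tag{3.6}$$

Write $x=se+y$ with $y\perp e$, and put $r:=|y|$. Consider the tube

$$T:=\{|s|\le s_2,\ r\le\tau\},\qquad 0<\tau\le s_0 .$$

For small $\tau$, tubes attached to distinct poles are disjoint. Moreover, the parts $\{s\notin I\}$ of a positive tube and of a negative tube have disjoint projections.

*Step 3. The modification.* Let $\beta$ be a smooth convex function equal to $\max\{t,0\}$ outside a small neighbourhood of $0$. Then $\beta\ge0$ and $0\le\beta'\le1$. Put

$$d:=P-g\ \text{ for }s_0\le|s|\le s_1,\qquad d:=\beta(P-g)\ \text{ for }s_1\le|s|\le s_2 .$$

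By (3.3), if that neighbourhood is small enough, $d$ is smooth and vanishes near $\pm s_2$.

Let $0<r_0<\tau/6$. Fix a smooth nondecreasing $\psi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define

$$\theta(r):=\kappa\int_r^\infty\psi(t/r_0)\big(1-\psi(3t/\tau)\big)\frac{dt}t ,$$

where $\kappa$ is chosen so that $\theta(0)=1$. For fixed $\tau$, we have $\kappa\to0$ as $r_0\to0$. The function $\theta$ is nonincreasing, equals $1$ on $[0,r_0]$, is at least $1-\kappa$ on $[0,2r_0]$, and vanishes for $r\ge2\tau/3$. With a constant $C_0$ depending only on $\psi$,

$$r|\theta'|+r^2|\theta''|\le C_0\kappa,\qquad \theta(r)\le\kappa\log(1/r)\qquad(0<r\le\tau). \tag{3.7}$$

Let $\rho(r):=\varrho(r^2)$, where $\varrho$ is smooth, positive and concave on $[0,\infty)$, and $\varrho(t)=t^{1/4}$ for $t\ge r_0^2$. Thus

$$\rho(r)=r^{1/2}\ \text{ for }r\ge r_0,\qquad \rho'(r)/r\ge\tfrac12\max\{r,r_0\}^{-3/2}. \tag{3.8}$$

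Finally let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $[-s_0,s_0]$ and to $0$ for $|s|\ge2s_0$. On $T$ define

$$w:=W+\theta(r)E,\qquad E:=\zeta(s)\big(P(s)-\rho(r)-W\big)+(1-\zeta(s))\,d(s)\,(1-\rho(r)).$$

Near the pole $w=P(s)-\rho(r)$, and near $\partial T$ we have $w=W$. So $w$ is smooth on $T$ and glues smoothly to $W$.

*Step 4. The estimates.* We claim that if first $\tau$ and then $r_0$ are small enough, every point of $T$ satisfies

$$\lambda^-(D^2w)\ge c, \tag{3.9}$$

$$\lambda^+(D^2w)\ge c\qquad\text{or}\qquad\big(s\notin I\ \text{ and }\ D^2w[e]\ge-4\eta\big). \tag{3.10}$$

By continuity we may assume $r>0$. Put $e_r:=y/r$ and $e_a:=e\times e_r$. For a function $\phi(r)$,

$$D^2\phi=\phi''\,e_r\otimes e_r+(\phi'/r)\,e_a\otimes e_a .$$

*Case 1: $|s|\le s_0$.* Here $s\notin I$, $|x|\le2s_0<1$, and

$$w=h-\theta\,(\eta s^2+\rho)-(1-\theta)|x|^{1/2}.$$

Therefore

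$$D^2w[e_a]=-\theta\,\frac{\rho'}r-\frac{1-\theta}{2|x|^{3/2}}+\frac{\theta'}r\big(|x|^{1/2}-\rho-\eta s^2\big).$$

Where $\theta'\ne0$ we have $\rho=r^{1/2}$. The concavity of $t^{1/4}$ gives $|x|^{1/2}-r^{1/2}\ge s^2/4$, so the last term is nonpositive. Thus $D^2w[e_a]\le-\frac12$, which proves (3.9).

Next,

$$D^2w[e]=-2\eta\theta+(1-\theta)\frac{s^2-2r^2}{4|x|^{7/2}} .$$

This proves (3.10) if $r\le r_0$ or $s^2\ge2r^2$. Otherwise $r>r_0$ and $|x|^2\le3r^2$. For $t$ near $1$ we then have

$$w(tx)=h-t^{1/2}|x|^{1/2}+\theta(tr)\,q(t),\qquad q(t):=t^{1/2}\big(|x|^{1/2}-r^{1/2}\big)-\eta t^2s^2,$$

with $|q(1)|,|q'(1)|\le r^{1/2}$. Differentiate twice at $t=1$ and use (3.7). For small $\kappa$,

$$D^2w(x)[x]\ge\tfrac14r^{1/2}-4\eta r^2-2C_0\kappa\,r^{1/2}\ge\tfrac18r^{1/2}.$$

Hence $\lambda^+(D^2w)\ge\frac1{24}>c$.

*Case 2: $s_0\le|s|\le s_1$.* Here $E=E_0(x)-d_1(s)\rho(r)$, where

$$E_0:=\zeta\,(P-W)+(1-\zeta)d,\qquad d_1:=\zeta+(1-\zeta)d .$$

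These two functions are smooth and independent of $\tau$ and $r_0$. On the axis $E_0=d$. Both $d$ and $d_1$ have positive lower bounds. We distinguish three ranges of $r$.

Suppose $2r_0\le r\le\tau/3$. Then $\theta'=-\kappa/r$, so

$$D^2\theta=\kappa r^{-2}J,\qquad J:=e_r\otimes e_r-e_a\otimes e_a\in\mathcal Z(e).$$

Also $|E-d|+r|DE|+r^2|D^2E|=O(r^{1/2})$. With (3.7) this gives

$$D^2w=D^2W(se)+O(r)+\kappa r^{-2}\Big(d(s)J+O\big(r^{1/2}\log(1/r)\big)\Big),$$

with constants independent of $\tau$ and $r_0$. Put $Z:=\kappa r^{-2}d(s)J$. For small $\tau$, the error terms together have norm at most $c(1+|Z|)$. Then (3.5) yields $\iota(D^2w)\ge2c$.

Suppose $r\ge\tau/3$. On this range $\theta E\to0$ in $C^2$ as $r_0\to0$. So $\iota(D^2w)\ge c$ for small $r_0$.

Suppose $r\le2r_0$. As $r_0\to0$, we have $\theta\to1$ and $\rho\to0$ uniformly on this range. Neither function depends on $s$, so

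$$D^2w[e]=D^2W[e]+\theta\big(D^2E_0[e]-d_1''\rho\big)=g''+d''+o(1)=P''+o(1).$$

This proves (3.10), because $P''\ge1$ on $I$ and $P''\ge-3\eta$ everywhere. Moreover $E>0$ for small $r_0$, and

$$D^2w[e_a]=D^2W[e_a]+\theta\,D^2E_0[e_a]-\theta d_1\frac{\rho'}r+E\,\frac{\theta'}r .$$

The first two terms are bounded and the last is nonpositive. The third tends uniformly to $-\infty$ by (3.8). This proves (3.9).

*Case 3: $s_1\le|s|\le s_2$.* Here $s\notin I$ and $w=W+d(s)\phi(r)$. The function $\phi:=\theta(1-\rho)$ is nonincreasing with values in $[0,1]$, and $d\ge0$. By (3.6), for small $\tau$,

$$D^2w[e_a]\le D^2W[e_a]\le-c .$$

The convexity of $\beta$ and the inequality $g''>0$ give $d''\ge-(2\eta+g'')$. So for small $\tau$,

$$D^2w[e]\ge D^2W[e]-g''-2\eta\ge-3\eta .$$

This finishes the proof of (3.9) and (3.10).

*Step 5. Assembly.* Given $(v_m)$, modify $W$ in the tube of $(m,v_m)$ for each $m\in\Lambda$, and keep $w=W$ elsewhere. The tubes are disjoint and cover the $\tau$-neighbourhood of $\Lambda$. Only finitely many modifications occur modulo $\mathbb Z^3$, so $w$ has $C^2$ bounds independent of the family. It also inherits the periodicity of the family.

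Outside the tubes $\iota(D^2w)\ge4c$. By (3.9), (3.10) and their counterparts for negative poles, $K^\pm$ lies in the parts $\{s\notin I\}$ of the tubes of sign $\pm$, and (b) holds. Property (a) follows from Step 2. □

**Lemma 3.4.** *Let $u$ be smooth and periodic, and let $\epsilon,R>0$. There is $C'>0$ such that, for every large integer $N$, some smooth periodic function $\tilde u$ satisfies*

$$N^2|\tilde u-u|,\quad N|D(\tilde u-u)|,\quad |D^2(\tilde u-u)|\ \le\ C', \tag{3.11}$$

$$\lambda^\pm(D^2\tilde u)\ge\lambda^\pm(D^2u)-\epsilon, \tag{3.12}$$

$$\max\big\{\lambda^+(D^2\tilde u(x)),\ \lambda^-(D^2\tilde u(x'))\big\}\ge R\quad\text{whenever }\pi(x)=\pi(x'). \tag{3.13}$$

*Proof.* Put $M:=1+\max|D^2u|$ and $\delta:=\epsilon/(8M)$. Choose a finite set $\mathcal V$ of primitive vectors whose directions are $\delta$-dense in the unit sphere. Take $c$ from Lemma 3.3, and set

$$L:=(R+2M)/c,\qquad \eta:=\min\{\delta,\ \epsilon/(16L)\}.$$

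For $m\in\Lambda^\pm$, choose $v_m$ with direction within $\delta$ of a unit eigenvector for the largest eigenvalue of $\pm D^2u(m/N)$. Make this choice $N\mathbb Z^3$-periodic. With $w$ from Lemma 3.3, define

$$\tilde u(x):=u(x)+LN^{-2}w(Nx).$$

Then (3.11) holds with $C':=LC$, which does not depend on $N$.

If $Nx\notin K^\pm$, then $\lambda^\pm(D^2\tilde u(x))\ge Lc-M=R+M$. This gives (3.12) at such points. Together with (a), it gives (3.13).

If $Nx\in K^\pm$, take $m$ and $e$ from (b). The vector $e$ is within $2\delta$ of the chosen eigenvector, and $|x-m/N|\le C/N$. Hence

$$\pm D^2\tilde u(x)[e]\ge\lambda^\pm(D^2u(x))-4M\delta-4L\eta-o(1)$$

uniformly as $N\to\infty$. Since $4M\delta+4L\eta\le3\epsilon/4$, we obtain (3.12) for large $N$. □

*Proof of Theorem 3.1.* Put $u_0:=0$. Obtain $u_k$ from $u_{k-1}$ by Lemma 3.4, with $\epsilon=2^{-k}$ and $R=k$. By (3.11), the gradient of $u_k-u_{k-1}$ has modulus of continuity at most $\min\{C'r,\,2C'/N\}$.

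By (3.1) there is $r_k>0$ with $C'r\le2^{-k}\omega(r)$ for $r\le r_k$. Take $N$ so large that $2C'/N\le2^{-k}\min\{1,\omega(r_k)\}$. The modulus above is then at most $2^{-k}\omega$. The sequence $(u_k)$ converges in $C^1$ to a periodic function $u$ satisfying (i).

Define

$$V^\pm:=\sup_k\lambda^\pm(D^2u_k)-1 .$$

These functions are periodic and lower semicontinuous, and (3.13) gives (iii).

Let $X\in\mathcal H^+u(x)$ and $\delta>0$. There is a quadratic polynomial $q$ with Hessian $X+\delta I$ such that $u-q$ has a strict local maximum at $x$. For large $j$, the function $u_j-q$ then has a local maximum at a point $x_j$, with $x_j\to x$. For $j\ge k$, (3.12) gives

$$\lambda^+(X)+\delta\ge\lambda^+(D^2u_j(x_j))\ge\lambda^+(D^2u_k(x_j))-1 .$$

Let $j\to\infty$ and $\delta\to0$, and take the supremum over $k$. This proves (ii) for the upper sign. The lower sign is symmetric. □

## 4. A multivalued elliptic operator

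Let $u$ and $V^\pm$ be as in Theorem 3.1. For $n\ge5$, write points of $\mathbb R^n$ as $(x,t,z)\in\mathbb R^3\times\mathbb R^2\times\mathbb R^{n-5}$. Put

$$S(x):=\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix},\qquad U(x,t,z):=u(x)+\tfrac12S(x)[t].$$

Two distinct traceless matrices are never comparable. The variables $t$ therefore record $\pi(x)$ in the Hessian in a way that an elliptic operator can detect. This leads to the main theorem.

**Theorem 4.1.** *Let $n\ge5$. There is a bounded, real-analytic, strictly elliptic $F:\mathcal S^n\to\mathbb R$ with the following property. For every continuous $f:\mathbb R^n\to[-1,1]$, the function $U$ is a viscosity solution of*

$$F(D^2U)=f\quad\text{in }\mathbb R^n .$$

*The same is true of $U+\varphi(x)$ for every $\varphi\in C^2(\mathbb R^3)$ with $|D^2\varphi|\le1$.*

*Proof.* For $X\in\mathcal S^n$, let $X_{xx}$ and $X_{tt}$ be the diagonal blocks corresponding to $x$ and $t$. Define

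$$A:=\{X:\ \lambda^+(X)\ge V^+(x)-1\ \text{ and }\ X_{tt}\ge S(x)\ \text{ for some }x\in\mathbb R^3\},$$

$$B:=\{X:\ \lambda^-(X)\ge V^-(x)-1\ \text{ and }\ X_{tt}\le S(x)\ \text{ for some }x\in\mathbb R^3\}.$$

These sets have the monotonicity required in Lemma 2.2.

Let $X\in\mathcal H^+(U+\varphi)(x,t,z)$. Restricting to the variables $t$ gives $X_{tt}\ge S(x)$. Since $S$ is linear, restricting to the variables $x$ gives $X_{xx}-D^2\varphi(x)\in\mathcal H^+u(x)$. By Theorem 3.1(ii),

$$\lambda^+(X)\ge\lambda^+(X_{xx})\ge V^+(x)-1 .$$

The lower sign is symmetric. So at every point,

$$\mathcal H^+(U+\varphi)\subset A,\qquad \mathcal H^-(U+\varphi)\subset B . \tag{4.1}$$

In particular $A$ and $B$ are nonempty, by Proposition 2.1.

To see that $A$ is closed, let $X_j\in A$ converge to $X$, with associated points $x_j$. The numbers $|\pi(x_j)|=\lambda^+(S(x_j))\le|X_j|$ are bounded. By periodicity we may take the third coordinate of $x_j$ in $[0,1]$. Passing to a convergent subsequence and using the lower semicontinuity of $V^+$, we get $X\in A$. The same argument applies to $B$.

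Suppose $X\in A\cap B$, with associated points $x$ and $x'$. Then $S(x)\le X_{tt}\le S(x')$. The two outer matrices are traceless, so they are equal, and $\pi(x)=\pi(x')$. But $V^+(x)$ and $V^-(x')$ are both at most $|X|+1$. This contradicts Theorem 3.1(iii).

Take $F$ from Lemma 2.2. Then (4.1) gives (2.1) for every $f$ with $|f|\le1$. □

**Corollary 4.2.** *Let $n\ge5$, and let $U$ and $F$ be as above.*

*(i) Let $X$ and $Y$ lie in the closures of $\bigcup_\xi\mathcal H^+U(\xi)$ and $\bigcup_\xi\mathcal H^-U(\xi)$ respectively, where $\xi$ ranges over $\mathbb R^n$. Then $X\le Y$ is impossible. Thus the residual in Proposition 2.1 cannot be removed, wherever the two points are taken.*

*(ii) The solution $U$ of $F(D^2U)=0$ is nowhere twice differentiable.*

*(iii) The same equation has a solution $\tilde U\ge U$ on $\mathbb R^n$, different from $U$, such that $\tilde U-U$ is smooth and vanishes on a nonempty open set.*

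*Proof.* In (i) we have $X\in A$ and $Y\in B$, so $X\le Y$ would give $Y\in A\cap B$. Assertion (ii) follows from (i). For (iii), take $\tilde U:=U+\varphi(x)$, where $\varphi\ge0$ is a nonzero smooth compactly supported function with $|D^2\varphi|\le1$. □

In the language of Harvey and Lawson [4], (4.1) says that $U$ is a harmonic of a generalized equation whose set of matrices, $A\cap B$, is empty.

**Corollary 4.3.** *There is a bounded real-analytic function $\tilde F$ on $\mathbb R^3\times\mathcal S^3$, strictly elliptic in the matrix variable, with the following property. The function $u$ of Theorem 3.1 is a viscosity solution of $\tilde F(x,D^2u)=f$ in $\mathbb R^3$ for every continuous $f$ with $|f|\le1$.*

*Proof.* Take $n=5$ and put $\tilde F(x,X):=F(\operatorname{diag}(X,S(x)))$. The block matrix lies in $A$ when $X\in\mathcal H^+u(x)$, and in $B$ when $X\in\mathcal H^-u(x)$. □

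## 5. Operators depending only on the eigenvalues

The operator of Theorem 4.1 distinguishes the directions $t$. In higher dimension this anisotropy is unnecessary, because $\pi(x)$ can be recorded in eigenvalues of high multiplicity.

**Theorem 5.1.** *Let $n\ge15$ and let $\Omega:=\{(x,t)\in\mathbb R^3\times\mathbb R^{n-3}:|x|<1\}$. There are a cubic polynomial $q$ and a bounded, real-analytic, strictly elliptic $F:\mathcal S^n\to\mathbb R$, invariant under orthogonal conjugation, with the following property. With $u$ as in Theorem 3.1, the function $U(x,t):=u(x)+q(x,t)$ is a viscosity solution of $(\mathfrak E)$ for every continuous $f:\Omega\to[-1,1]$.*

*Proof.* Put

$$a_1(x):=9+x_1,\qquad a_2(x):=6+x_2,\qquad a_3(x):=3-x_1-x_2 .$$

For $|x|\le1$ we have $a_1>a_2>a_3>0$. Let $T(x)\in\mathcal S^{n-3}$ be the diagonal matrix in which each $a_j(x)$ occurs four times and the remaining entries are zero. Set $q(x,t):=\frac12T(x)[t]$.

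Denote by $\mu_1\ge\mu_2\ge\cdots$ the eigenvalues of a symmetric matrix. The block $X_{tt}$ of $X\in\mathcal S^n$ is obtained by deleting three rows and columns. Cauchy's interlacing theorem therefore gives

$$\mu_{4j}(X_{tt})\le\mu_{4j}(X)\le\mu_{4j-3}(X_{tt}),\qquad j=1,2,3 .$$

Also $\mu_{4j}(T(x))=\mu_{4j-3}(T(x))=a_j(x)$. Restricting to $x$ and to $t$ as in the proof of (4.1), we find $\mathcal H^+U\subset A$ and $\mathcal H^-U\subset B$ on $\Omega$, where now

$$A:=\{X:\ \text{for some }|x|\le1,\ \lambda^+(X)\ge V^+(x)\text{ and }\mu_{4j}(X)\ge a_j(x),\ j=1,2,3\},$$

$$B:=\{X:\ \text{for some }|x|\le1,\ \lambda^-(X)\ge V^-(x)\text{ and }\mu_{4j}(X)\le a_j(x),\ j=1,2,3\}.$$

These sets are nonempty and invariant, and they have the monotonicity required in Lemma 2.2. They are closed because the unit ball is compact and $V^\pm$ are lower semicontinuous.

A common element, with associated points $x$ and $x'$, would give $a_j(x)\le a_j(x')$ for all $j$. Since $a_1+a_2+a_3$ is constant, equality would hold, and so $\pi(x)=\pi(x')$. Both $V^+(x)$ and $V^-(x')$ would be finite, contrary to Theorem 3.1(iii). Lemma 2.2 now provides $F$. □

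The regularity in these results cannot be raised to $C^{1,1}$. A $C^{1,1}$ function is twice differentiable almost everywhere, and so it determines $f$. By Proposition 2.1, the operators of Theorems 4.1 and 5.1 cannot be made uniformly continuous. We make no claim that the dimensions five and fifteen are the smallest possible.
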